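# A Short Convergence Proof for the FB–LISA Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubba, Morotti, Porta, Ruggiero and Trombini proved that, almost surely, every limit point of their stochastic forward–backward method FB–LISA is stationary. We derive this theorem from a single inequality, which compares the objective at the next iterate with the objective at an arbitrary point. The proof needs no sufficient decrease estimate and never shows that a step or a residual tends to zero. It uses no supermartingale theorem, and no property of the proximal operator beyond its definition. It also covers extended-valued regularizers and does not require the objective to be bounded below.

**Keywords:** Forward–backward methods, Stochastic algorithms, Majorization–minimization, Stationary points.

## 1 Introduction

Mini-batch gradient methods are attractive when one pass over the data is expensive, as it is in three-dimensional computed tomography (CT). For this setting, Bubba et al. [1] recently proposed FB–LISA, a forward–backward (FB) scheme with backtracking and growing mini-batches. It extends the Deep–LISA algorithm [5] to nonsmooth objectives and is related to the proximal method of [4]. The main theorem of [1] states that its limit points are almost surely stationary when the gradient variances are summable.

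Such results are usually proved in three stages. One shows that the objective decreases, up to an error, by a multiple of a squared residual. One sums this estimate to make the residual vanish. One then passes to the limit using a closedness property of the proximal operator or of the subdifferential. This is the route taken in [1], and also in the deterministic analyses [6, 9].

In this note we work with function values only. The idea comes from the convergence proof for majorization–minimization of Razaviyayn, Hong and Luo [10]. Their theorem does not cover FB–LISA, because a mini-batch model need be neither above the objective nor tangent to it. Both defects are controlled by one two-sided estimate, of the kind used for inexact oracles [3].

Section 2 recalls the algorithm and states the theorem. Section 3 compares the argument with earlier ones, and Section 4 contains closing remarks. The complete proof is in Appendix A.

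## 2 Method

We first fix the setting, and then state the result and specialize it to CT.

### 2.1 Problem and notation

The problem is

$$
\min_{x\in\mathbb R^d} F(x)\equiv f(x)+\mathcal R(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{2.1}
$$

Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$, and may be nonconvex. The function $\mathcal R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. This includes the real-valued convex functions of [1, Theorem 1], since these are continuous.

A point $\bar x$ is *stationary* if $0\in\nabla f(\bar x)+\partial\mathcal R(\bar x)$, that is, if $\mathcal R(\bar x)<+\infty$ and

$$
\langle\nabla f(\bar x),z-\bar x\rangle+\mathcal R(z)-\mathcal R(\bar x)\ge0\qquad\forall z\in\mathbb R^d. \tag{2.2}
$$

For $\alpha>0$, the point $\operatorname{prox}_{\alpha\mathcal R}(u)$ is the minimizer of $\mathcal R+\frac1{2\alpha}\|\cdot-u\|^2$.

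We use the descent lemma in its two-sided form: if $\nabla h$ is $L$-Lipschitz, then

$$
|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\frac L2\|y-x\|^2. \tag{2.3}
$$

Indeed, the expression inside the absolute value equals $\int_0^1\langle\nabla h(x+t(y-x))-\nabla h(x),y-x\rangle\,dt$. The bound applies to every average of the $f_i$.

### 2.2 FB–LISA and its limit points

Fix $x^{(0)}\in\mathbb R^d$, $\alpha_0>0$ and $\beta\in(0,1)$. Iteration $k$ of FB–LISA [1, Algorithm 1] consists of the following steps.

1. Draw a mini-batch $\mathcal N_k\subset\{1,\dots,N\}$. Set $f_{\mathcal N_k}=\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}f_i$, $\;g^{(k)}=\nabla f_{\mathcal N_k}(x^{(k)})$ and $\alpha_k=\alpha_0$.
2. Compute $u=\operatorname{prox}_{\alpha_k\mathcal R}(x^{(k)}-\alpha_kg^{(k)})$.
3. If
$$
f_{\mathcal N_k}(u)\le f_{\mathcal N_k}(x^{(k)})+\langle g^{(k)},u-x^{(k)}\rangle+\frac1{2\alpha_k}\|u-x^{(k)}\|^2,
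$$
set $x^{(k+1)}=u$. Otherwise replace $\alpha_k$ by $\beta\alpha_k$ and return to Step 2.

As in [1], $\alpha_{\max}$ is an upper bound for the steplengths $\alpha_k$, and $\mathbb E_k$ is the expectation conditioned on $x^{(0)},\dots,x^{(k)}$. The schedule of batch sizes enters the theorem only through the gradient errors

$$
e^{(k)}=\nabla f(x^{(k)})-g^{(k)}.
$$

**Theorem 1.** *In the setting of Section 2.1, assume that $\alpha_{\max}\le\frac1{2L}$ and that $\mathbb E_k[\|e^{(k)}\|^2]\le\varepsilon_k$ for a summable sequence of positive numbers $\varepsilon_k$. Then, with probability one, all limit points of the FB–LISA iterates $\{x^{(k)}\}_{k\in\mathbb N}$ are stationary for (2.1).*

This is [1, Theorem 1] with two hypotheses removed: $F$ need not be bounded below, and $\mathcal R$ need not be finite.

The second point is relevant to the CT model of [1], which contains a nonnegativity constraint. Let $A_i$ and $b_i$ be the projection matrix and the data for the $i$-th of $N$ angles, and take

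$$
f_i(x)=\frac N2\|A_ix-b_i\|^2,\qquad \mathcal R(x)=\mu\|x\|_1+\iota_{\{x\ge0\}}(x),\qquad L=N\max_i\|A_i\|^2,
$$

where $\mu>0$ and $\iota$ denotes the indicator function. Here $F$ is convex. Under the steplength and variance hypotheses of Theorem 1, almost surely all limit points are therefore global minimizers.

## 3 Comparison with earlier proofs

**The original proof.** The argument in [1, Appendix A] derives a decrease estimate for the sampled gradient mapping from the optimality condition of the proximal step. Nonexpansiveness transfers the estimate to the full gradient mapping, which then vanishes by the Robbins–Siegmund lemma. The conclusion uses a further subsequence along which the steplengths converge, and the joint continuity of $(\alpha,u)\mapsto\operatorname{prox}_{\alpha\mathcal R}(u)$. None of these steps occurs in our proof.

**Proofs through vanishing steps.** One can already shorten [1] by applying a deterministic result on inexact gradients to each sample path, for example the Euclidean case of Huang et al. [6, Theorems 4.1 and 4.3]. That route still needs a sufficient decrease estimate, a summation giving $x^{(k+1)}-x^{(k)}\to0$, a subgradient inclusion at every iterate, and the closedness of the subdifferential.

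For exact gradients, Pauwels [9, Theorem 4] gives a concise proof through sufficient decrease, vanishing steps and the closed graph of the proximal operator. He obtains inequality (A4) below as a consequence of the resulting fixed-point relation. We reach (A4) directly, with gradient errors and without those intermediate results. An optimality condition is written only once, at the limit point.

**Origin of the ingredients.** The passage to the limit is adapted from [10, Theorem 1]: bound the objective at a later iterate by the model at an earlier one, and let both iterates tend to the limit point. That result assumes a fixed, jointly continuous, tangent majorant. The Monte Carlo version of Buser et al. [2] allows surrogates that approximate such a majorant uniformly, with summable tolerances. In our setting the model error $\langle e^{(k)},y-x^{(k)}\rangle$ is unbounded in $y$.

Absorbing this error into a quadratic term and a constant is the device behind the inexact oracles of [3, 7]. For exact gradients, a bound of the form (A1) appears in Nesterov's analysis of composite gradient methods [8]. The use of tail sums of errors is standard; see, for example, [6]. The contribution of this note is to combine these ideas so that the analysis of residuals becomes unnecessary.

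## 4 Conclusions

The convergence theorem for FB–LISA follows from the deterministic inequality (A1). The only probabilistic input is that a nonnegative series with finite expectation converges almost surely. In particular, the gradient estimates need not be unbiased or independent, and $\sum_k\mathbb E[\|e^{(k)}\|^2]<\infty$ suffices.

Apart from making the proximal step well defined, convexity of $\mathcal R$ is used only in the last lines of the proof. Hence (A4) also holds for a proper, lower semicontinuous, nonconvex $\mathcal R$, provided Step 2 returns a global minimizer of its subproblem.

## A Convergence results

Set

$$
\tilde\alpha=\min\{\alpha_0,\beta/L\},\qquad \delta_k=\frac1L\|e^{(k)}\|^2.
$$

The following lemma holds for every realization of the mini-batches.

**Lemma 2.** *The line search stops with $\alpha_k\ge\tilde\alpha$. If $\alpha_k\le\frac1{2L}$, then*

$$
F(x^{(k+1)})\le F(y)+\frac1{\alpha_k}\|y-x^{(k)}\|^2+\delta_k\qquad\forall y\in\mathbb R^d. \tag{A1}
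$$

*Proof.* By (2.3) for $f_{\mathcal N_k}$, only trial steplengths larger than $1/L$ can be rejected. This gives the first claim.

Let $\ell(y)=f(x^{(k)})+\langle g^{(k)},y-x^{(k)}\rangle$ and $q(y)=\frac1{2\alpha_k}\|y-x^{(k)}\|^2$. By (2.3) for $f$, the inequality $ab\le\frac{a^2}{2L}+\frac{Lb^2}2$, and $L\le\frac1{2\alpha_k}$,

$$
|f(y)-\ell(y)|\le\frac L2\|y-x^{(k)}\|^2+\|e^{(k)}\|\,\|y-x^{(k)}\|\le q(y)+\frac{\delta_k}2. \tag{A2}
$$

Expanding the square in the definition of the proximal operator shows that $x^{(k+1)}$ minimizes $Q=\ell+q+\mathcal R$. Using (A2) first at $x^{(k+1)}$ and then at $y$, we get

$$
F(x^{(k+1)})\le Q(x^{(k+1)})+\frac{\delta_k}2\le Q(y)+\frac{\delta_k}2\le F(y)+2q(y)+\delta_k.\qquad\blacksquare
$$

*Proof of Theorem 1.* Since $\mathbb E\big[\sum_k\delta_k\big]\le\frac1L\sum_k\varepsilon_k<\infty$, we have $\sum_k\delta_k<\infty$ almost surely. Fix a realization with this property, and let $\bar x$ be any limit point of its iterates.

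Let $y\in\mathbb R^d$ and $j>k$. Apply (A1) at iteration $k$ with the point $y$, and at each iteration $i=k+1,\dots,j-1$ with the point $x^{(i)}$. Chaining these inequalities gives

$$
F(x^{(j)})\le F(y)+\frac1{\tilde\alpha}\|y-x^{(k)}\|^2+\sum_{i\ge k}\delta_i. \tag{A3}
$$

Let first $j\to\infty$ and then $k\to\infty$, both along a subsequence converging to $\bar x$. Since $F$ is lower semicontinuous,

$$
F(\bar x)\le F(y)+\frac1{\tilde\alpha}\|y-\bar x\|^2\qquad\forall y\in\mathbb R^d. \tag{A4}
$$

In particular, $\mathcal R(\bar x)<+\infty$. For $z\in\mathbb R^d$ and $t\in(0,1)$, take $y=\bar x+t(z-\bar x)$ in (A4), use the convexity of $\mathcal R$, and divide by $t$:

$$
0\le\frac{f(\bar x+t(z-\bar x))-f(\bar x)}t+\mathcal R(z)-\mathcal R(\bar x)+\frac t{\tilde\alpha}\|z-\bar x\|^2.
$$

Letting $t\downarrow0$ gives (2.2). $\blacksquare$
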